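\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,a4wide}

\newtheorem{Theorem}{Theorem}
\renewcommand{\theTheorem}{\Alph{Theorem}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Infinite systems of interacting particles]{Null controllability and pursuit for infinite systems of interacting particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinite lattice of interacting particles starts from a thermal state, which has infinite energy. We ask whether a control of finite total energy can bring every particle to rest, each in its own finite time, and keep it there. For linear systems with bounded finite-range coefficients, a bounded semigroup, a local Kalman condition and Gaussian initial data, we give a necessary and sufficient condition: logarithmic integrability of the rows of the resolvent. It fails for identical harmonic oscillators, however weakly they are coupled. We then consider a nonlinear crystal of harmonically trapped particles, each moving in at least two dimensions, whose nearest-neighbour bonds have finite range and a repulsive power singularity and are unstressed at rest. Here arbitrarily small energy suffices for almost every state, in every lattice dimension and at every temperature. In both settings we determine when a pursuer can achieve the same goal against an evader.
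\end{abstract}
\maketitle

\section{Introduction and statement of the problem}

Attach a particle to every site $n\in\ZZ^d$. We study two differential games. The first is linear:
\begin{equation}\label{eq:lin}
\dot x_n=\sum_m A_{nm}x_m+B_n(u_n-v_n),\qquad x_n\in\RR^{d_1},\quad u_n,v_n\in\RR^{d_2}.
\end{equation}
In the second, $\ZZ^d\subset\RR^\nu$, particle $n$ is a point mass at $y_n=n+q_n\in\RR^\nu$, and
\begin{equation}\label{eq:cr}
\ddot q_n=-q_n-\sum_{m\sim n}\nabla\Phi(y_n-y_m)+u_n-v_n,\qquad x_n=(q_n,\dot q_n).
\end{equation}
Here $m\sim n$ means that $m$ and $n$ are nearest neighbours, and such a pair is called a bond. The pursuer chooses $u$ and the evader chooses $v$. A \emph{control} is a measurable function $w=(w_n)$ of finite total energy
\[
\|w\|^2=\sum_n\int_0^\infty|w_n(t)|^2dt,
\]
and the players are constrained by $\|u\|\le\rho$, $\|v\|\le\sigma$.

Ruziboev, Mamayusupov, Ibragimov and Khaitmetov \cite{RMIK} treated \eqref{eq:lin} for independent stable blocks, $B_n=I$ and initial states in $\ell^2$. They showed that an arbitrarily small budget steers any such state to zero, and that pursuit can be completed if $\rho>\sigma$. They proposed their model as a step towards controlling interacting particle systems such as those of Daletskii and Finkelshtein \cite{DF}, and asked for a counterpart of the Kalman condition for more general equations.

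The natural states of such systems \cite{LLL,BM,DF} are not in $\ell^2$. At positive temperature every particle has energy of order one, so a finite budget has to remove an infinite amount of energy. Without interaction this is easy. Stopping particle $n$ in time $T_n$ costs $O(|x_n|^2/T_n)$, and the $T_n$ may grow as fast as we like. With interaction, the particles that still move keep exciting those that have been stopped, and waiting is no longer free. Our problem is to decide when all the particles can nevertheless be stopped.

Earlier results on games for infinite systems \cite{ST,Ib}, on null controllability of a coupled system in $\ell^2$ \cite{AIMR}, and on null controllability with vanishing energy \cite{PZ} concern states in the underlying Hilbert space. Feintuch and Francis \cite{FF} study the stability of infinite chains with bounded data, without a constraint on the total energy. Controllability of finitely many interacting particles is studied in \cite{Ha,CE} and, for singular interactions, in \cite{MNR}. We know of no earlier null controllability result with a finite total budget for infinitely many interacting particles at positive temperature.

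\section{Main results}

We first consider a single control $w=u-v$. The classes in which solutions are taken, and are unique, are described in Section~\ref{sec:ex}. Euclidean and $\ell^2$ norms are denoted by $|\cdot|$.

\begin{definition}
A control \textbf{stops} particle $n$ if $x_n(t)=0$ for all sufficiently large $t$. An initial state is \textbf{null controllable in large} if for every $\theta>0$ some control with $\|w\|\le\theta$ stops all the particles.
\end{definition}

The control may depend on the whole initial state, and the stopping times depend on $n$.

A block matrix $(M_{nm})$ is \emph{local} if its entries are uniformly bounded and vanish when $|n-m|$ exceeds some constant. In \eqref{eq:lin} we assume that $A$ and $B=\diag(B_n)$ are local and that
\begin{equation}\label{eq:ass}
\sup_{t\ge0}\|e^{tA}\|_{\ell^2\to\ell^2}<\infty,\qquad
\sum_{k=0}^pA^kBQ_k=I\quad\text{for some local }Q_0,\dots,Q_p.
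\end{equation}
The second requirement is the Kalman rank condition within the class of local matrices. It holds if $B=I$, and for Newtonian particles each of which is controlled by a force.

\begin{definition}
A \textbf{thermal state} of \eqref{eq:lin} is a centred Gaussian field $\xi=(\xi_n)$ whose covariance operator is bounded and boundedly invertible on $\ell^2$.
\end{definition}

Let $\Pi_nx=x_n$ and $G(z)=(z-A)^{-1}$. With the operator norm from $\ell^2$ to $\CC^{d_1}$, put
\[
\cI_n=\sup_{\eps>0}\int_\RR\log\bigl(1+\|\Pi_nG(\eps+i\omega)\|^2\bigr)\,d\omega .
\]

\begin{Theorem}\label{thm:lin}
Let $A$ and $B$ be local and satisfy \eqref{eq:ass}, and let $\xi$ be a thermal state.
\begin{itemize}
\item[(a)] If $\cI_n<\infty$ for every $n$, then $\xi$ is almost surely null controllable in large.
\item[(b)] If $\cI_n=\infty$, then almost surely no control of finite energy stops particle $n$, or even makes $x_n$ square integrable on $[0,\infty)$.
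\end{itemize}
\end{Theorem}

For independent blocks $\Pi_nG$ is rational and $\cI_n$ is always finite, so the obstruction in (b) comes from the interaction. For a harmonic lattice
\begin{equation}\label{eq:harm}
\ddot q=-Kq+w,\qquad q_n\in\RR,\quad K\text{ local, symmetric, }K\ge\mathrm{const}>0,
\end{equation}
the Gibbs distributions are thermal states. We shall see that $\cI_n<\infty$ is then equivalent to
\begin{equation}\label{eq:SW}
\int_\RR\log(1+\Gamma_n(E))\,dE<\infty,\qquad \Gamma_n(E)=\int\frac{d\mathsf m_n(\lambda)}{(\lambda-E)^2},
\end{equation}
where $\mathsf m_n$ is the spectral measure of $K$ at the $n$th basis vector. Finiteness of $\Gamma_n$ almost everywhere is the condition of Simon and Wolff \cite{SW} for Anderson localization. Null controllability is thus equivalent to an integrated form of it. Below, $\Delta\le0$ is the lattice Laplacian.

\begin{corollary}\label{cor}
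The following hold almost surely for a thermal initial state.
\begin{itemize}
\item[(i)] If $K=I-\kappa\Delta$ with any $\kappa>0$, no particle of \eqref{eq:harm} can be stopped.
\item[(ii)] Let $K=\diag(k_n)-\kappa\Delta$, with $k_n$ independent and uniform on $[1,2]$ and $\kappa>0$ sufficiently small. For almost every $(k_n)$ the state is null controllable in large.
\item[(iii)] Let $d=1$, $\alpha,\kappa>0$, $x_n\in\CC=\RR^2$ and
\[
\dot x_n=-\frac{\alpha}{1+|n|}\,x_n+i\kappa(x_{n+1}+x_{n-1})+w_n .
\]
If $\kappa<\alpha$, the state is null controllable in large. If $\kappa>\alpha$, no particle can be stopped.
\end{itemize}
\end{corollary}

At $\kappa=0$ the system in (iii) belongs to the class of \cite{RMIK}, and (iii) locates the threshold below which its interaction counts as weak.

We turn to the crystal \eqref{eq:cr}. Let $\Phi(y)=\varphi(|y|)$, where $\varphi\in C^2(0,\infty)$ and, for some $R,s>0$,
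\begin{equation}\label{eq:phi}
\varphi(r)=0\ \text{ for }r\ge R,\qquad\varphi'(1)=0,\qquad\lim_{r\to0}r^{s+2}\varphi''(r)\in(0,\infty).
\end{equation}
An example is a smoothly truncated Lennard-Jones potential with its minimum at the lattice spacing. No smallness is assumed. The thermal states are now the Gibbs measures, whose definition is recalled in Section~\ref{sec:ex}.

\begin{Theorem}\label{thm:cr}
Let $d\ge1$, $\nu\ge\max(d,2)$, and let \eqref{eq:phi} hold. For every Gibbs measure $\mu$ of \eqref{eq:cr}, at any positive temperature, $\mu$-almost every state is null controllable in large.
\end{Theorem}

If $\varphi''(1)>0$, the linearization of \eqref{eq:cr} at rest has the opposite behaviour. Along each lattice line in the first coordinate direction, the first components of the $q_n$ form the chain of Corollary~\ref{cor}(i) with $\kappa=\varphi''(1)$. So no particle of the linearized crystal can be stopped.

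Finally we restore the evader. Fix $\rho,\sigma>0$.

\begin{definition}\label{def:game}
A \textbf{strategy} of the pursuer assigns to each $v$ with $\|v\|\le\sigma$ a control $u$ with $\|u\|\le\rho$, so that $u|_{[0,t]}$ depends only on $v|_{[0,t]}$. \textbf{Pursuit can be completed} from a given state if there are a strategy and finite times $T_n$ such that $x_n(t)=0$ for all $n$, all $t\ge T_n$ and all $v$ with $\|v\|\le\sigma$.
\end{definition}

\begin{Theorem}\label{thm:game}
In the setting of Theorem~\ref{thm:lin}, for almost every initial state, pursuit can be completed if and only if $\rho>\sigma$ and $\cI_n<\infty$ for all $n$. In the setting of Theorem~\ref{thm:cr}, for almost every initial state, it can be completed if and only if $\rho>\sigma$.
\end{Theorem}

\section{Existence and uniqueness}\label{sec:ex}

Local matrices are bounded on the Hilbert space
\[
X=\Bigl\{x:\sum_n(1+|n|)^{-d-1}|x_n|^2<\infty\Bigr\},
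\]
and a thermal state belongs to $X$ almost surely. Hence \eqref{eq:lin} has a unique solution in $C([0,\infty);X)$, given by variation of constants. The rest of this section concerns \eqref{eq:cr}. The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Gibbs measures}
By \eqref{eq:phi}, $cr^{-s}-C\le\varphi(r)\le Cr^{-s}$, and for $|y|,|y'|\ge r$
\begin{equation}\label{eq:lip}
|\nabla\Phi(y)|\le Cr^{-s-1},\qquad|\nabla\Phi(y)-\nabla\Phi(y')|\le Cr^{-s-2}|y-y'|.
\end{equation}
The \emph{crystal on} $S\subset\ZZ^d$ consists of the particles of $S$ and the bonds between them. A probability measure $\mu$ on its states is \emph{Gibbs} at inverse temperature $\beta>0$ if, for each finite $\Lambda\subset S$, the conditional density of $(x_n)_{n\in\Lambda}$ given the other particles is proportional to $e^{-\beta H_\Lambda}$, where
\[
H_\Lambda=\frac12\sum_{n\in\Lambda}|x_n|^2+\sum_{\text{bonds }\{n,m\}\text{ meeting }\Lambda}\Phi(y_n-y_m).
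\]
The normalizing factor $Z_n$ for $\Lambda=\{n\}$ satisfies $c\le Z_n\le C$. Indeed, $\Phi$ is bounded below, it is bounded above outside any ball around $0$, and $2d$ sufficiently small balls cover at most half of a unit ball. Consequently, for some $\lambda>0$ and all $n$,
\begin{equation}\label{eq:mom}
\int e^{2\lambda b_n}d\mu\le C,\qquad b_n=1+|x_n|+\sum_{m\sim n}|y_n-y_m|^{-s}.
\end{equation}
The same bound makes the finite-volume measures tight, so Gibbs measures exist.

We shall remove particles one at a time. Write $x=(x_n,x')$, and let $\mu'$ be the marginal of $x'$, multiplied by $Z_n^{-1}$ and normalized. Then
\begin{equation}\label{eq:split}
d\mu=\mathrm{const}\cdot e^{-\beta H_{\{n\}}}\,dx_n\,d\mu'(x').
\end{equation}
Since $H_{\{n\}}$ collects exactly the terms that involve particle $n$, the measure $\mu'$ is Gibbs on $S\setminus\{n\}$. Moreover, $\mu$ and $dx_n\,d\mu'$ have the same null sets.

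\subsection{The dynamics}
By a \emph{solution} of \eqref{eq:cr} we mean one with locally absolutely continuous $x_n$ such that, on each compact time interval, $b_n(t)\le C\log(2+|n|)$ for all $n$. The next lemma follows the classical stationarity argument; see \cite{LLL}. Put $\gamma=1+2/s$, and let $|n|_1$ be the $\ell^1$ norm of a site.

\begin{lemma}\label{lem:ex}
For the crystal on $S$, an initial state and a control determine at most one solution. If $\mu$ is Gibbs, then for $\mu$-almost every $x$ the uncontrolled solution $F_tx$ exists for all $t\in\RR$. The maps $F_t$ preserve $\mu$, and
\begin{equation}\label{eq:sup}
\int\sup_{|t|\le T}e^{\lambda b_n(F_tx)}d\mu\le C_T\quad\text{for all }n.
\end{equation}
In particular, for each $n$, $b_n(F_tx)=O(\log t)$ as $t\to\infty$, almost surely.
\end{lemma}

\begin{proof}
Suppose that two motions have the same initial state, obey the same equations for $|n|_1\le N$, and satisfy $b_n\le C\log N$ for $|n|_1\le N+1$, $|t|\le T$. Let $D_k(t)$ be the largest difference between their $x_n$ with $|n|_1\le k$. By \eqref{eq:lip}, $D_k(t)\le C(\log N)^\gamma|\int_0^tD_{k+1}|$ for $k\le N$. Iteration gives
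\begin{equation}\label{eq:iter}
\sup_{|t|\le T}D_k(t)\le C\log N\,\frac{(CT\log^\gamma N)^{N+1-k}}{(N+1-k)!}.
\end{equation}
The right side is summable in $N$. In particular, solutions are unique.

Let $F_t^{(N)}$ move the particles with $|n|_1\le N$ and freeze the others. It is globally defined by conservation of energy, and it preserves $\mu$ by Liouville's theorem. Along it $|\dot b_n|$ is bounded by a fixed polynomial in $b_n$ and the $b_m$, $m\sim n$. Also
\[
\sup_{|t|\le T}e^{\lambda b_n}\le e^{\lambda b_n(0)}+\lambda\int_{-T}^Te^{\lambda b_n}|\dot b_n|\,dt .
\]
Invariance, \eqref{eq:mom} and the Cauchy--Schwarz inequality give \eqref{eq:sup} for $F^{(N)}_t$, uniformly in $N$.

By the Borel--Cantelli lemma, almost surely \eqref{eq:iter} applies to $F^{(N)}_tx$ and $F^{(N+1)}_tx$ for all large $N$. So they converge coordinatewise, locally uniformly in $t$. The limit $F_t$ preserves $\mu$ and satisfies \eqref{eq:sup} by Fatou's lemma. Its bonds never have zero length, so it obeys the equations. The logarithmic bounds in $n$ and in $t$ follow from \eqref{eq:sup}, invariance and Borel--Cantelli.
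\end{proof}

\section{Proof of Theorem \ref{thm:lin}}

\subsection{The Kalman condition}
It is enough to prove the theorem for
\begin{equation}\label{eq:aux}
\dot x=Ax+w .
\end{equation}
For (b) this is clear, because $B$ is bounded. For (a), fix a smooth function $\chi$ with $\chi(t)=1$ for $t\le1/2$ and $\chi(t)=0$ for $t\ge1$. Put $Y_0=\chi(t)\sum_{j\le p}t^jA^j/j!$ and $Z=\dot Y_0-AY_0$, so that $Z=O(t^p)$ at $t=0$. Define
\[
Y=Y_0+\sum_{k=0}^p\sum_{j=0}^{k-1}A^{k-1-j}BQ_kZ^{(j)},\qquad U=\sum_{k=0}^pQ_kZ^{(k)}.
\]
Telescoping and \eqref{eq:ass} give $\dot Y=AY+BU$ and $Y(0)=I$. The matrices $Y(t)$, $U(t)$ are local, uniformly in $t\ge0$, and vanish for $t\ge1$.

Suppose $w$ stops all particles of \eqref{eq:aux}. Then each $w_n=\dot x_n-(Ax)_n$ vanishes eventually, and so does each component of $x-Y*w$, where $*$ is convolution on $[0,\infty)$. This function has the same initial value as $x$ and solves \eqref{eq:lin} with the control $-U*w$, whose norm is at most $C\|w\|$.

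\subsection{A trace formula}
For a Hilbert--Schmidt operator $L$ defined on $\ell^2$, let
\[
V_L(y)=\inf_w\int_0^\infty\bigl(|w|^2+|Lx|^2\bigr)dt,\qquad J(L)=\sum_eV_L(e).
\]
Here $x$ solves \eqref{eq:aux} with $x(0)=y$, and $e$ runs over the standard basis of $\ell^2$. Let $V_L^T$ be the same infimum on $[0,T]$, and let $V_{L,\eps}$ be the infimum with the weight $e^{-2\eps t}$ in the integral. Then
\begin{equation}\label{eq:mono}
V_L^T\uparrow V_L\quad(T\to\infty),\qquad V_{L,\eps}\uparrow V_L\quad(\eps\to0).
\end{equation}
For the first limit, if $\sup_TV^T_L(y)$ is finite, then a weak limit of the minimizers has cost at most this supremum. The second limit follows from $e^{-2\eps T}V_L^T\le V_{L,\eps}\le V_L$.

The next formula is known in finite dimensions \cite{AMi}. It rests on Kalman's return difference identity \cite{Ka}.

\begin{lemma}\label{lem:trace}
With $G=G(\eps+i\omega)$,
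\[
J(L)=\sup_{\eps>0}\frac1{2\pi}\int_\RR\log\det(I+LGG^*L^*)\,d\omega .
\]
In particular, $J(\Pi_n)<\infty$ if and only if $\cI_n<\infty$.
\end{lemma}

\begin{proof}
The substitution $(x,w)\mapsto e^{-\eps t}(x,w)$ shows that $V_{L,\eps}$ is the undiscounted cost for the exponentially stable operator $A_\eps=A-\eps$. By linear-quadratic theory \cite[Section 6.2]{CZ}, $V_{L,\eps}(y)=\langle Py,y\rangle$ for a bounded $P\ge0$ such that $A_\eps-P$ is exponentially stable and
\[
A_\eps^*P+PA_\eps-P^2+L^*L=0 .
\]
The choice $w=0$ shows that $P$ has finite trace. Multiplying the equation by $G^*$ on the left and by $G$ on the right, we obtain
\begin{equation}\label{eq:ret}
(I+PG)^*(I+PG)=I+G^*L^*LG .
\end{equation}
The operator $I+P(z-A_\eps)^{-1}=(z-A_\eps+P)(z-A_\eps)^{-1}$ is invertible for $\operatorname{Re}z\ge0$. Its determinant therefore has a holomorphic logarithm $f$ there, with $f(z)=z^{-1}\tr P+O(|z|^{-2})$ at infinity. Cauchy's theorem on large half-discs gives
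\[
\int_\RR2\operatorname{Re}f(i\omega)\,d\omega=2\pi\tr P.
\]
By \eqref{eq:ret} the integrand equals $\log\det(I+LGG^*L^*)$, and by \eqref{eq:mono} $\tr P\uparrow J(L)$ as $\eps\to0$. The last assertion holds because $1+\|M\|\le\det(I+M)\le(1+\|M\|)^{d_1}$ for $d_1\times d_1$ matrices $M\ge0$.
\end{proof}

We shall also use that, for finitely many vectors $f_e$ of a Hilbert space, the coordinates $\xi_e$ of a thermal state satisfy
\begin{equation}\label{eq:cov}
c\sum\|f_e\|^2\le\EE\Bigl\|\sum\xi_ef_e\Bigr\|^2\le C\sum\|f_e\|^2 .
\end{equation}

\subsection{Null controllability in large}
Assume that all $\cI_n$ are finite. For $y\in\ell^2$, the control equal to $-\tau e^{tA}y$ on $[0,1/\tau]$ gives $x=(1-\tau t)e^{tA}y$. Hence $V_{\tau\Pi_n}(y)\le C\tau|y|^2$. Since $J(\Pi_n)<\infty$, dominated convergence gives $J(\tau\Pi_n)\to0$ as $\tau\to0$.

Given $\delta>0$, choose square summable $\tau_n>0$ with $\sum_nJ(\tau_n\Pi_n)<\delta$, and put $Lx=(\tau_nx_n)_n$. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. We apply this to finite sections of $I+LGG^*L^*$ and pass to the limit. Lemma~\ref{lem:trace} then gives
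\[
J(L)\le\sum_nJ(\tau_n\Pi_n)<\delta .
\]
So there are controls $w^e$, with trajectories $x^e$ starting at $e$, whose costs sum to less than $\delta$. By \eqref{eq:cov}, the series $w=\sum\xi_ew^e$ and $\sum\xi_eLx^e$ converge in mean square in $L^2([0,\infty);\ell^2)$, while $\sum\xi_ee$ converges to $\xi$ in $X$. The trajectory $x$ from $\xi$ with the control $w$ therefore satisfies
\[
\EE\int_0^\infty\Bigl(|w|^2+\sum_n\tau_n^2|x_n|^2\Bigr)dt\le C\delta .
\]
Taking $\delta=2^{-k}$, we conclude that almost surely there are controls of arbitrarily small norm for which every $x_n$ is square integrable. Since $A$ is local, every $\dot x_n$ is then square integrable too.

For such a control put $z_n(t)=(1-\chi(t-T_n))x_n(t)$. If the $T_n\ge0$ are large enough, then $\sum_n\int(|z_n|^2+|\dot z_n|^2)$ is as small as we please. The function $x-z$ starts at $\xi$ and solves \eqref{eq:aux} with the control $w-\dot z+Az$. Its $n$th component vanishes for $t\ge T_n+1$. This proves (a).

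\subsection{Necessity}
Let $\cI_n=\infty$ and $L=\Pi_n$. On $[0,T]$ write $x_n=Oy+Mw$, where $y\in X$ is the initial state and $O$, $M$ are bounded operators with values in $L^2([0,T];\RR^{d_1})$. Then
\[
V_L^T(y)=\|S_Ty\|^2,\qquad S_T=(I+MM^*)^{-1/2}O.
\]
By \eqref{eq:cov}, \eqref{eq:mono} and Lemma~\ref{lem:trace}, $\EE V_L^T(\xi)\ge c\sum_eV_L^T(e)\to\infty$. If $\lambda_k$ are the eigenvalues of the covariance of the Gaussian vector $S_T\xi$, then
\[
\EE e^{-V_L^T(\xi)}=\prod_k(1+2\lambda_k)^{-1/2}\le\bigl(1+2\EE V_L^T(\xi)\bigr)^{-1/2}\to0 .
\]
Thus $\sup_TV_L^T(\xi)=\infty$ almost surely. On this event $\|w\|^2+\int_0^\infty|x_n|^2dt=\infty$ for every $w$. This proves (b).

\subsection{Proof of Corollary \ref{cor}}
For \eqref{eq:harm}, conditions \eqref{eq:ass} hold by conservation of energy and with $p=1$. The squared Hilbert--Schmidt norm of $\Pi_nG(z)$ is
\[
\int\frac{1+2|z|^2+\lambda^2}{|z^2+\lambda|^2}\,d\mathsf m_n(\lambda)\asymp\int\frac{d\mathsf m_n(\lambda)}{\eps^2+(|\omega|-\sqrt\lambda)^2},\qquad z=\eps+i\omega,
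\]
because the spectrum of $K$ is a compact subset of $(0,\infty)$. Monotone convergence, and the substitution $E=\omega^2$ near the spectrum, give the criterion \eqref{eq:SW}.

(i) By the Fourier transform $\mathsf m_n$ is absolutely continuous. Hence $\Gamma_n=\infty$ at almost every point where its density is positive, and \eqref{eq:SW} fails.

(ii) Aizenman and Molchanov \cite{AMo} proved that at large disorder, that is, for small $\kappa$, one has $\EE|(K-z)^{-1}_{nm}|^{1/2}\le Ce^{-c|n-m|}$ uniformly in $z\notin\RR$, the mean being taken over $(k_n)$. Since
\[
\Gamma_n(E)^{1/4}\le\liminf_{\eps\to0}\sum_m|(K-E-i\eps)^{-1}_{nm}|^{1/2},
\]
we get $\EE\,\Gamma_n(E)^{1/4}\le C$. Also $\Gamma_n(E)=O(E^{-2})$ at infinity. So \eqref{eq:SW} holds almost surely for all $n$.

(iii) Here $e^{tA}$ is a contraction and $B=I$. Regard $A$ as a complex symmetric matrix. The complexification of the real system is $A\oplus\bar A$, so finiteness of $\cI_n$ can be tested on the column $(z-A)^{-1}e_n$, where $e_n$ is the $n$th basis vector. For $x=e^{tA}e_n$, summation by parts gives
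\[
\frac d{dt}\sum_m(1+|m|)|x_m|^2\le-2(\alpha-\kappa)|x|^2 .
\]
If $\kappa<\alpha$, then $x$ is square integrable, and $\cI_n<\infty$ by Plancherel's theorem.

Let $\kappa>\alpha$ and suppose that $\cI_n<\infty$. By Fatou's lemma and weak compactness, for almost every $\omega$ the equation $(i\omega-A)f=e_n$ has a solution $f\in\ell^2$. Take such an $\omega=2\kappa\cos\vartheta$ with $\kappa\sin\vartheta>\alpha$, and put $h_m^\pm=f_{m+1}-e^{\mp i\vartheta}f_m$. For $m>|n|$ the equation gives
\[
h_m^\pm=e^{\pm i\vartheta}h^\pm_{m-1}-\frac{\eta_m}2\bigl(e^{i\vartheta}h^+_{m-1}-e^{-i\vartheta}h^-_{m-1}\bigr),\qquad
\eta_m=\frac{\alpha}{(1+m)\kappa\sin\vartheta}\le\frac1{1+m}.
\]
For $h_m=(h_m^+,h_m^-)$ it follows that $|h_m|^2\ge(1-\eta_m)|h_{m-1}|^2$, so $(1+m)|h_m|^2$ is nondecreasing. As $h$ is square summable, $h_m=0$, and hence $f_m=0$, for large $m$. The recurrence then gives $f_m=0$ for $m\ge n$. In the same way $f_m=0$ for $m\le n$, a contradiction. \qed

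\section{Proof of Theorem \ref{thm:cr}}

The proof has three steps. We show that the thermal motion can be made to deliver any one particle to a prescribed region at arbitrarily small cost. We use this to move the particles, one after another, to orbits so large that their bonds exert no force. We then stop each particle by a fast collision with a neighbour.

A force can be applied to every particle. We may therefore prescribe the motion and read off the control from \eqref{eq:cr}.

\subsection{Steering one particle}
In finite dimensions, recurrence and invariant measures are known to yield controllability \cite{Lo,Ha}. We need an infinite-volume statement with a bound on the energy.

Let $\mu$ be Gibbs on $S$, let $n\in S$ and put $F=F_{2\pi}$. For $h\in\RR^{2\nu}$, let $x+h$ be the state obtained by adding $h$ to $x_n$. Put
\[
\Xi(x)=C_0\sup_{-2\pi\le t\le0}b_n(F_tx)^\gamma .
\]
By \eqref{eq:sup}, $\Xi\in L^2(\mu)$. In the uncontrolled motion from $x$ to $Fx$, add to $q_n$ the cubic polynomial whose value and derivative vanish at $t=0$ and together equal $h$ at $t=2\pi$. Leave the other trajectories unchanged. The new motion ends at $Fx+h$. If $C_0$ is large and $\Xi(Fx)|h|\le1$, no bond loses more than half of its length. By \eqref{eq:lip} the required control, which acts on $n$ and its neighbours, then has norm at most $\Xi(Fx)|h|$.

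A \emph{chain} from $x$ is a finite sequence $x^0=x$, $x^{k+1}=Fx^k+h_k$ with $h_k\in\mathbb Q^{2\nu}$; it may have no steps. Its \emph{cost} is $\sum_k\Xi(Fx^k)^2|h_k|^2$. A chain of cost less than $1$ is realized by a control whose energy is at most that cost. The map $F$ and the rational translations generate a countable group, which preserves null sets by \eqref{eq:split}. So for almost every $x$ all chains from $x$ are defined.

\begin{lemma}\label{lem:steer}
Let $D$ be a measurable set of states such that $\{x_n:(x_n,x')\in D\}$ has positive Lebesgue measure for $\mu'$-almost every $x'$. Then from $\mu$-almost every $x$ there are chains of arbitrarily small cost that end in $D$.
\end{lemma}

\begin{proof}
Let $\psi(x)$ be the smaller of $1$ and the infimum of the costs of such chains. It is measurable, vanishes on $D$, and satisfies
\[
\psi(x)\le\psi(Fx+h)+\Xi(Fx)^2|h|^2,\qquad h\in\mathbb Q^{2\nu}.
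\]
For $h=0$ this reads $\psi\le\psi\circ F$. Since $F$ preserves $\mu$, equality holds almost everywhere. Therefore $\psi(x)\le\psi(x+h)+\Xi(x)^2|h|^2$ almost everywhere. Exchanging $x$ and $x+h$, we obtain
\begin{equation}\label{eq:quad}
|\psi(x+h)-\psi(x)|\le\bigl(\Xi(x)^2+\Xi(x+h)^2\bigr)|h|^2
\end{equation}
for almost every $x$ and all rational $h$.

Fix a typical $x'$, and let $\Omega$ be the set of $x_n$ for which no bond at $n$ has zero length. It is open, and it is connected because $\nu\ge2$. The density in \eqref{eq:split} is positive and continuous on $\Omega$, so $\Xi(\cdot,x')^2$ is locally integrable there. By \eqref{eq:quad}, the difference quotients of $\psi(\cdot,x')$ with rational steps tend to $0$ in $L^1_{\rm loc}(\Omega)$. Its distributional gradient vanishes, so it is almost everywhere constant on $\Omega$. By the assumption on $D$, the constant is $0$.
\end{proof}

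\subsection{Separating the particles}
Identify a fixed two-dimensional subspace of $\RR^\nu$ with $\CC$. Put $R_0=R+2$ and $\varsigma_n=(-1)^{|n|_1}$. A bond exerts no force when $|q_n-q_m|\ge R+1$. A \emph{spiral} is a motion
\begin{equation}\label{eq:spiral}
q_n=\varsigma_nr(t)e^{it},\quad r\ge R_0,\qquad\text{for which}\quad|\ddot q_n+q_n|^2=\ddot r^2+4\dot r^2 .
\end{equation}
Neighbours have opposite signs $\varsigma$. So a particle on a spiral does not interact with neighbours that are on spirals or at rest.

Enumerate the sites as $n_1,n_2,\dots$ with $|n_k|_1$ nondecreasing.

\begin{proposition}\label{prop:sep}
Let $\theta>0$. For $\mu$-almost every state there is a control with $\|w\|\le\theta$ under which every particle eventually moves on a spiral with $r(t)\to\infty$.
\end{proposition}

\begin{proof}
Let $S_k=\ZZ^d\setminus\{n_1,\dots,n_k\}$. Let $\mu_k$ be the Gibbs measures on $S_k$ obtained successively from $\mu_0=\mu$ by \eqref{eq:split}. We write $F_t$ for the flow of whichever crystal is under consideration. Put $\delta_k=2^{-k}\delta$ with $\delta>0$ small. Fix a smooth nondecreasing $g$ with $g(t)=0$ for $t\le1$ and $g(t)=t^{1/3}$ for $t\ge2$. Then $\dot g$ and $\ddot g$ are square integrable.

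For a state $x$ on $S_k$, let $W_k(x)$ be $R_0$ plus the largest $|q_m|$ among the $m\in S_k$ that have a neighbour outside $S_k$; put $W_0=R_0$. By Lemma~\ref{lem:ex},
\[
E_k(x)=\sup_{t\ge0}\bigl[W_k(F_tx)-\delta_kg(t)\bigr]\ge R_0
\]
is finite $\mu_k$-almost everywhere.

\emph{One stage.} Apply Lemma~\ref{lem:steer} on $S_k$, with $n=n_{k+1}$ and
\[
D=\bigl\{(x_n,x'):\ |x_n-\varsigma_nE_{k+1}(x')\,(1,i)|<\delta_{k+1}\bigr\}.
\]
Here $(1,i)$ is the position and velocity of $e^{it}$ at $t\in2\pi\ZZ$. For almost every $x$, select the first chain from $x$ to $D$ of cost less than $\delta_k^2$, in a fixed enumeration of the finite rational sequences. Let $M_k(x)$ be the larger of two numbers: the maximum of $W_k$ along the motion realizing this chain, and the value of $E_{k+1}(x')$ at its end.

The function $M_k$ is measurable and finite almost everywhere. By Poincar\'e recurrence, for almost every $x$ there is a least $N\ge1$ with
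\begin{equation}\label{eq:wait}
M_k(F^Nx)\le\delta_kg(2\pi N).
\end{equation}
In stage $k$ the crystal on $S_k$ moves freely for time $2\pi N$ and then follows the chain selected for $F^Nx$. The final value of $x'$ is the initial state of stage $k+1$.

The map from one initial state to the next coincides piecewise with countably many maps, each of which pulls $\mu_{k+1}$-null sets back to $\mu_k$-null sets. Hence, for $\mu$-almost every initial state, all stages $k=0,1,\dots$ are defined. Let stage $k$ occupy $[t_k,t_{k+1}]$, and from now on let $E_k$ denote the value at its initial state. Note that $t_k\in2\pi\ZZ$ and $t_k\to\infty$.

\emph{The removed particles.} For $k\ge1$ and $t\ge t_k$ put
\[
q_{n_k}=\varsigma_{n_k}r_k(t)e^{it}+f_k(t),\qquad r_k(t)=E_k+\sum_{j\ge k}\delta_jg(t-t_j).
\]
Here $f_k$ is cubic on $[t_k,t_k+1]$ and zero afterwards, and is chosen to make position and velocity continuous. By the definition of $D$, $|f_k|+|\ddot f_k|\le C\delta_k\le1$.

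We claim that
\begin{equation}\label{eq:clear}
r_j(t)\ge W_k(x(t))\qquad\text{for }1\le j\le k,\quad t\in[t_k,t_{k+1}].
\end{equation}
First, $r_j(t_k)\ge E_k$. For $j=k$ this is the definition. For $j<k$ it follows from $r_j(t_k)\ge\delta_{k-1}g(t_k-t_{k-1})$ and \eqref{eq:wait} at stage $k-1$. Thus $r_j(t)\ge E_k+\delta_kg(t-t_k)$ for $t\ge t_k$. This gives \eqref{eq:clear} during the free motion by the definition of $E_k$, and during the chain by \eqref{eq:wait}.

By \eqref{eq:clear}, removed particles do not interact with the remaining ones. Nor do they interact with each other, because of the signs $\varsigma$. So the motion we have described solves \eqref{eq:cr} on all of $\ZZ^d$, with the controls of the chains and the controls $\ddot q_{n_k}+q_{n_k}$. It obeys the growth bound of Section~\ref{sec:ex}, since a compact time interval involves finitely many uncontrolled solutions and finitely many altered particles. Its control has norm at most
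\[
\sum_{k\ge0}\delta_k+C\sum_{k\ge1}\sum_{j\ge k}\delta_j\le C\delta .\qedhere
\]
\end{proof}

\subsection{Stopping a particle by a collision}
If a spiral were simply shrunk to a point, the particle would spend a long time pushing its resting neighbours. We stop it almost instantly instead.

Let $n\sim m$. The \emph{cost} of a motion of this pair is the sum of the squared $L^2$ norms of
\begin{equation}\label{eq:pair}
\begin{gathered}
\ddot q_n+q_n+\nabla\Phi(y_n-y_m),\qquad\ddot q_m+q_m+\nabla\Phi(y_m-y_n),\\
\nabla\Phi(y_n-l)\quad(l\sim n,\ l\ne m),\qquad\nabla\Phi(y_m-l)\quad(l\sim m,\ l\ne n).
\end{gathered}
\end{equation}
The second line lists the forces that arise if the other neighbours are at rest. We call the arguments of $\nabla\Phi$ in \eqref{eq:pair} the bond vectors.

\begin{lemma}\label{lem:coll}
There are motions of the pair of arbitrarily small cost, of duration in $2\pi\ZZ$ and with nonvanishing bond vectors, that lead from $x_n=\varsigma_nR_0(1,i)$, $x_m=\varsigma_mR_0(1,i)$ to $x_n=0$, $x_m=\varsigma_mR_0(1,i)$.
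\end{lemma}

\begin{proof}
Choose $\zeta_n\in\CC$ of modulus one, and put $\zeta_m=i\zeta_n$, $\zeta_*=\zeta_n+\zeta_m$. Excluding countably many $\zeta_n$, we may assume that the three lines through $n$ with directions $i\zeta_n$, $i\zeta_m$, $i\zeta_*$ contain no other lattice point. We use a small radius $r$ and a large speed $a$.

\emph{Step 1: the collision.} Let the two particles move under their mutual force alone, with initial velocities $ia\zeta_n$ and $ia\zeta_m$. Then $z=y_m-y_n$ obeys $\ddot z=-2\nabla\Phi(z)$. Start with $z\in\CC$, $|z|=r$ and $z\cdot\dot z\le0$. By \eqref{eq:phi}, if $r$ is small, then $-\tau\varphi'(\tau)\ge s\varphi(\tau)/2>0$ for $0<\tau\le r$. The quantity $|\dot z|^2+4\varphi(|z|)$ is conserved. Hence, while $|z|\le r$,
\[
|\dot z|\le\sqrt2\,a,\qquad\frac12\frac{d^2}{dt^2}|z|^2=|\dot z|^2-2|z|\varphi'(|z|)\ge ca^2 .
\]
So $z$ leaves the disc after a time at most $Cr/a$, with its initial speed. By this strict convexity, the exit time and the exit velocity depend continuously on the entry point.

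The deflection angle is $\pi$ for a head-on entry and $0$ for a tangential one. Some entry point therefore gives a right angle, and by reflection we may choose its sense. We can thus turn $\dot z=ia(\zeta_m-\zeta_n)$ into $\dot z=ia\zeta_*$. The total momentum is also $ia\zeta_*$, so at the exit
\[
\dot y_n=0,\qquad\dot y_m=ia\zeta_* .
\]
Translate this motion so that $y_n=n$ at the exit. Both particles stay within $Cr$ of $n$, with $C$ independent of $a$ and $r$. For small $r$ all the terms in \eqref{eq:pair} are then bounded, and the collision costs $O(1/a)$.

\emph{Step 2: slow deformations.} The solutions of $\ddot q+q=0$ are the ellipses $\alpha\cos t+\alpha'\sin t$. If $(\alpha,\alpha')$ runs in time $T$ through a fixed smooth path, constant near its ends, then $\int|\ddot q+q|^2dt=O(1/T)$. So a deformation of ellipses along which no bond exerts a force has arbitrarily small cost.

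In this way we first turn the phases of the two initial circles from $\varsigma_n,\varsigma_m$ to $\zeta_n,\zeta_m$, keeping the phases at distance at least $1$ from each other. We then stretch the circles to
\[
q_j=\zeta_j(R_0\cos t+ia\sin t),\qquad j=n,m.
\]
Throughout, $|q_n|$, $|q_m|$ and $|q_n-q_m|$ are at least $R_0$.

\emph{Step 3: the approach.} After a shift of time by a multiple of $2\pi$, continue on $[-2\pi N,0]$ with
\[
q_j=\alpha_j(t)\cos t+ia\zeta_j\sin t,\qquad j=n,m .
\]
The smooth paths $\alpha_j$ in $\RR^\nu$ are constant near the ends and lead from $R_0\zeta_j$ to $n-j$. The functions $\ddot q_j+q_j$ do not depend on $a$, and we make them small in $L^2$ by taking $N$ large.

Each bond vector has the form $p(t)+a\eta\sin t$, where $\eta\ne0$ and $p$ do not depend on $a$. Since $\nu\ge2$, an arbitrarily small change of the $\alpha_j$ ensures that
\begin{equation}\label{eq:miss}
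p(\pi k)\notin\RR\eta
\end{equation}
for all bonds and all integers $-2N<k<0$. For $k=-2N$, \eqref{eq:miss} holds because $R_0>1$. For $k=0$ it holds by the choice of $\zeta_n$, except for the bond $\{n,m\}$.

Now add to $\alpha_j$ a constant vector of size $O(r)$ multiplied by $\chi(-t)$, so that the state at $t=0$ is the entry state of Step 1. This changes $\ddot q_j+q_j$ by $O(r)$ in $L^2$. For small $r$ the distances in \eqref{eq:miss} stay bounded below and the $p$ stay bounded in $C^1$, uniformly in $a$.

A bond is shorter than $R$ only when $t$ is within $O(1/a)$ of some $\pi k$. Its length is then at least $\dist(p(\pi k),\RR\eta)-O(1/a)$. For the exceptional bond $z$ near $t=0$ we have $z(0)\cdot\eta\le0$ and $\sin t\le0$, so $|z(t)|\ge r-O(1/a)$. Thus, for large $a$, all forces are bounded independently of $a$ and act for a total time $O(1/a)$. Their $L^2$ norms tend to $0$ as $a\to\infty$.

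\emph{Step 4: the departure.} Measure time from the end of the collision. Keep $q_n=0$; its bonds to resting sites exert no force, because $\varphi'(1)=0$. On $[0,2\pi N]$ put $q_m=\alpha(t)\cos t+ia\zeta_*\sin t$, where $\alpha$ leads from the exit value $n-m+O(r)$ to $R_0\zeta_*$. The construction and the estimates of Step 3 apply to the bonds at $m$, now with $z(0)\cdot\eta\ge0$ and $\sin t\ge0$ near $t=0$.

Finally, as in Step 2, shrink this ellipse to a circle of radius $R_0$ and turn its phase to the required value in the original time. The last operation absorbs the duration of the collision.

The parameters are chosen in this order: $N$ and the paths of Steps 3 and 4 before their $O(r)$ corrections, then $r$, then $a$, and last the durations of the slow deformations. The total cost is then as small as we wish.
\end{proof}

\subsection{Null controllability in large}
Start from the motion of Proposition~\ref{prop:sep}, with $\theta/2$ in place of $\theta$. We modify it inductively. Before step $k$, the particles $n_1,\dots,n_{k-1}$ are eventually at rest, and every other particle eventually moves on a spiral with $r\to\infty$.

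Put $n=n_k$ and choose $m\sim n$ with $|m|_1=|n|_1+1$. Then $m$ comes later in the enumeration. Take $\tau\ge k$ so large that after time $\tau$ each of $n$, $m$ and their neighbours is at rest or on its spiral, with radius at least $R_0+1$. By \eqref{eq:spiral}, the radii of $n$ and $m$ have $\dot r,\ddot r\in L^2$, and so $\dot r\to0$. Increasing $\tau$, we make their $\dot r(\tau)$, and the norms of $w_n,w_m$ on $[\tau,\infty)$, as small as we wish. After time $\tau$ we replace the motion of these two particles as follows.
\begin{enumerate}
\item Bring both radii slowly down to $R_0$.
\item Keep them there, at no cost, until every other spiralling neighbour of $n$ or $m$ is permanently out of range of the motion to be used in (3).
\item Starting at a time in $2\pi\ZZ$, perform a motion given by Lemma~\ref{lem:coll}.
\item Leave $n$ at rest, and let $m$ follow the spiral of radius $R_0+\delta g(t-\tau')$, where $\tau'$ is the end of (3) and $\delta>0$ is small.
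\end{enumerate}
The control changes only at $n$, $m$ and their resting neighbours. The forces on the latter are included in \eqref{eq:pair}. So the change can be given norm at most $2^{-k-1}\theta$, and the induction continues.

The controls converge to a control of norm at most $\theta$. On each compact time interval the motion is modified only finitely often, so the limit is a solution. Particle $n_k$ is not affected by any step after the $k$th, and is therefore stopped. Letting $\theta$ run through a sequence tending to $0$ completes the proof. \qed

\section{Differential game problem: Proof of Theorem \ref{thm:game}}

Let $\rho>\sigma$ and let the initial state be null controllable in large. Take a control $w$ that stops all particles and has $\|w\|\le\rho-\sigma$. As in \cite{RMIK}, the strategy $u=v+w$ is admissible and produces the same motion for every $v$. With Theorems~\ref{thm:lin}(a) and~\ref{thm:cr}, this proves sufficiency. If some $\cI_n$ is infinite, then by Theorem~\ref{thm:lin}(b) pursuit almost surely fails already against $v=0$.

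It remains to exclude $\rho\le\sigma$. Suppose that a strategy completes pursuit, and let $u^0$ be its reply to $v=0$. For \eqref{eq:cr} put $B_n=I$. Choose $n$ with $B_n\ne0$ and a unit vector $b\perp\ker B_n$. Let $T$ exceed $T_n$ and the times $T_m$ of all particles that enter the $n$th equation. Let the evader use $v_n=\sigma b$ on $[T,T+1]$, and zero otherwise.

On this interval the $n$th equation reduces to $B_n(u_n-v_n)=0$, whence $|u_n|\ge\sigma$. On $[0,T]$ we have $u=u^0$. Therefore
\[
\int_0^T|u^0|^2dt\le\rho^2-\sigma^2\quad\text{for all large }T .
\]
This is impossible if $\rho<\sigma$. If $\rho=\sigma$, it forces $u^0=0$, so particle $n$ stops without any control. That event has probability zero. In \eqref{eq:lin}, $x_n(t)$ is analytic and $\xi_n\ne0$ almost surely. In \eqref{eq:cr}, invariance of $\mu$ gives $x_n(k)\ne0$ for all integers $k$, almost surely. \qed

\section{Conclusion}

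For infinitely many interacting particles at positive temperature, the Kalman condition does not decide null controllability. For the linear systems of Theorem~\ref{thm:lin}, the missing condition is exactly $\cI_n<\infty$, and arbitrarily weak coupling can violate it. The crystals of Theorem~\ref{thm:cr} are null controllable in large even when no particle of their linearization can be stopped.

The results hold for almost every thermal state, not for every state, and we have no estimate of the stopping times. Capture in Definition~\ref{def:game} means staying at zero from guaranteed times on, which is stronger than reaching zero once. The proof of Theorem~\ref{thm:cr} uses the harmonic traps, the singular core and the fixed set of bonds. We do not know whether the theorem holds for bounded potentials, when all pairs of particles interact, or with unboundedly many neighbours as in \cite{DF}.

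\end{document}
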